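# LIMITS OF LINEAR PROGRAMMING BOUNDS FOR THE UNCAPACITATED FACILITY LOCATION PROBLEM WITH USER PREFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far linear programming bounds for the uncapacitated facility location problem with user preferences can be improved. For $m$ facilities and nonnegative costs, we show that the bound of Hansen, Kochetov and Mladenović is within a factor $2^{m-1}$ of the optimum. Our main result is that no linear reformulation of polynomial size guarantees a factor better than $2^{m/(\log m)^{O(1)}}$, provided that its constraints do not depend on the costs. They may depend on the preferences in any way and may use any additional variables. More generally, there is an absolute constant $\kappa$ such that, for large $m$ and $m\le s\le 2^{m^{1/\kappa}}$, such reformulations with $s$ inequalities lose a factor $2^{m/(\log s)^\kappa}$ in the worst case. The instances have $m$ users and zero fixed costs, and all users and facilities lie at two points of a line.

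**Key words.** Bilevel programming, facility location, duality gap, extended formulation, nonnegative rank.

## 1 Introduction

A bilevel program describes two parties who decide in turn, the first anticipating the reply of the second. In the Uncapacitated Facility Location Problem with User Preferences (UFLPUP) a company opens facilities and pays for transportation, but each user goes to the open facility that he likes best [8]. Exact methods replace the two levels by one integer program and take lower bounds from its linear programming relaxation.

Hansen, Kochetov and Mladenović [9] gave a reformulation which dominates three earlier ones. They showed that its bound can be $m-1$ times smaller than the optimum even with zero fixed costs, and that a larger program, based on pairs of matrices, is exact on their example. Stronger formulations followed [3, 21]. This raises the question whether some reformulation of moderate size has a reasonable duality gap on all such instances.

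We answer this question negatively for all linear reformulations whose constraints are independent of the costs. With polynomially many inequalities, the optimum can exceed the bound by a factor $2^{m/(\log m)^{O(1)}}$. For the reformulation of [9] and nonnegative costs, the factor never exceeds $2^{m-1}$. So, in the worst case, additional variables and constraints can gain only a polylogarithmic factor in the exponent. In contrast, a simple combinatorial bound is within a factor $2n$ of the optimum, where $n$ is the number of users.

Lower bounds on the size of linear programs originate with Yannakakis [22]. They are known for polynomial approximation factors for the clique problem [1], and for constant factors for constraint satisfaction and other problems [11, 12, 14]. Hrubeš [10] studied nonnegative rank under arbitrarily small shifts, which correspond to arbitrarily large factors. Exponential losses of particular relaxations on Horn formulas are also known [7].

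The closest work is that of Göös et al. [5]. They give formulas in $N$ variables which are easy for resolution, but whose Sherali–Adams refutations of degree $N^{o(1)}$ need coefficients $\exp(N^{\Omega(1)})$. We take two ideas from them: hiding one path among several, and gaining a constant factor in each of many stages. Our theorem concerns arbitrary linear programs, and its exponent is nearly linear. The methods of [12, 14] for arbitrary programs carry additive errors, which on our instances would far exceed the quantity to be estimated. The main work below is to make every error relative.

Section 2 states the problem and Section 3 defines the class of reformulations. Section 4 contains the results on the duality gap. The hard instances are built in Section 5. Sections 6 and 7 analyze one block of the construction, and Section 8 joins the blocks.

## 2 Problem formulation

Let $I=\{1,\dots,m\}$ be the facilities and $J=\{1,\dots,n\}$ the users. The fixed costs $f_i$ and the transportation costs $c_{ij}$ are nonnegative throughout. The preference matrix $D=(d_{ij})$ has distinct entries in each column, and
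$$S_{ij}=\{l\in I \mid d_{lj}<d_{ij}\}$$
is the set of facilities that user $j$ prefers to $i$. If a nonempty set $S\subseteq I$ is opened, user $j$ goes to the unique $i=i_j(S)\in S$ with $S\cap S_{ij}=\emptyset$. The company minimizes
$$F_{IP}(S)=\sum_{i\in S}f_i+\sum_{j\in J}c_{i_j(S)\,j}.$$
The optimal value is denoted by $F^*_{IP}$. We write $[q]=\{1,\dots,q\}$, and $\log$ has base 2.

## 3 Reformulations

The bound $F^*_{LP}$ of [9] is the optimal value of
$$\min\ \sum_{i\in I}f_iy_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}\tag{1}$$
$$\text{s.t.}\quad \sum_{l\in I}x_{lj}=1,\qquad 0\le x_{ij}\le y_i\le x_{ij}+\sum_{l\in S_{ij}}x_{lj},\qquad i\in I,\ j\in J.\tag{2}$$

To describe its possible improvements we use the standard model of [1, 2]. A *reformulation* for the matrix $D$ consists of:

- a polyhedron $Q$ in a space of any dimension;
- a point $\xi(S)\in Q$ for each nonempty $S\subseteq I$;
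- for each choice of the costs, an affine function $F_Q$ with $F_Q(\xi(S))=F_{IP}(S)$ for all $S$.

The polyhedron and the points may depend on $D$, but not on the costs. The *size* is the number of inequalities describing $Q$. Equations are not counted, and coefficients are arbitrary real numbers. The lower bound is $F_Q^*=\inf_QF_Q$. The reformulation *guarantees the factor* $\rho$ if $F^*_{IP}\le\rho F^*_Q$ for all costs.

The model contains (1)–(2), its extensions by cost-independent valid inequalities, and their Sherali–Adams relaxations [18]. It also accounts for the bound $LB$ obtained from pairs of matrices in [9, Section 6], which we now recall.

Let $\mathcal S$ consist of all singletons and all nonempty sets $S_{ij}$. The objective can be written as $g_0+\sum_{A\in\mathcal S}g_A\prod_{i\in A}(1-y_i)$, with coefficients determined by the costs. Then $LB$ is the minimum of
$$g_0+\sum_{A:\,g_A<0}g_A(1-t_A)+\sum_{B:\,g_B>0}g_B\sum_{i\notin B}x_{iB}$$
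over nonnegative variables, indexed by the sets with $g_A<0$ and $g_B>0$, such that
$$\sum_{i\in I}x_{iB}=1,\qquad t_A\ge\sum_{i\in A}x_{iB}.\tag{3}$$

**Theorem 3.1** For every $D$ there is a reformulation of size $O(m^2n^2)$ with $F_Q^*\ge LB$ for all costs.

**Proof.** Impose nonnegativity and (3) for all $A,B\in\mathcal S$, with equality when $A=B$. Put $F_Q=g_0+\sum_Ag_A(1-t_A)$. For a set $S$, let $t_A$ indicate that $S$ meets $A$. Let $(x_{iB})_{i\in I}$ select one facility of $S$, from $B$ if possible. This point is feasible and has value $F_{IP}(S)$. Every point of $Q$ restricts to a feasible point of the program for $LB$ with the same value. □

## 4 Duality gap

We begin with what can be achieved. Take a fractional solution with $0\le x_{ij}\le y_i$ and a threshold $\theta>0$. Start from $S=I$. While $S\ne\emptyset$ and some user $j$ has $x_{i_j(S)\,j}<\theta$, delete $i_j(S)$ from $S$.

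If this procedure stops with $S\neq\emptyset$, close the facilities that serve nobody. Every cost which is then paid has weight at least $\theta$ in (1). Hence $F^*_{IP}$ is at most $1/\theta$ times the fractional value.

**Theorem 4.1** The reformulation (1)–(2) guarantees the factor $2^{m-1}$.

**Proof.** Put $\theta=2^{1-m}$ and suppose that all facilities are deleted. Number them in the order of deletion. If user $j$ causes the deletion of $t$, then $S_{tj}\subseteq\{1,\dots,t-1\}$, and (2) gives $y_t<\theta+\sum_{l<t}y_l$. Thus $y_t<2^{t-1}\theta$. For the user $j$ who causes the last deletion,
$$1=\sum_lx_{lj}<\theta+\sum_{l<m}y_l\le2^{m-1}\theta=1,$$
a contradiction. □

**Example 1.** Theorem 4.1 is tight up to a factor 2. Let $n=m\ge2$ and $f_i=0$. User $t$ ranks $1,\dots,t$ first and, if $t<m$, facility $m$ next. Put $c_{tt}=1$ and let all other costs be zero. The user with index $\min S$ always pays, so $F^*_{IP}\ge1$. Take
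$$y_1=x_{11}=2^{2-m},\qquad y_t=2^{t-m}\ \ (t\ge2),\qquad x_{lt}=y_l\ \ (l<t),\qquad x_{mt}=1-y_t,$$
with all other variables zero. This point satisfies (2) and has value $2^{2-m}$.

Larger programs of the Sherali–Adams type reduce the exponent.

**Theorem 4.2** For every $D$ and every integer $\ell\ge1$ there is a reformulation of size at most $mn(2m+1)^{2\ell}$ which guarantees the factor $\ell\,2^{\lceil m/\ell\rceil}$.

**Proof.** For $R\subseteq T\subseteq I$ with $|T|\le2\ell$, introduce a variable $p_{ij}(T,R)\ge0$ for the event "$S\cap T=R$ and user $j$ goes to $i$". Impose the following equations:

- for fixed $T$ and $j$ the variables sum to 1;
- they are consistent under restriction of $T$ to a subset;
- $\sum_ip_{ij}(T,R)$ does not depend on $j$;
- $p_{ij}(T,R)=0$ if $i\in T\setminus R$ or $R\cap S_{ij}\ne\emptyset$.

Every event involving at most $2\ell$ facilities and the choice of one user now has a well-defined probability. Let $x_{ij}$ be the probability that $j$ goes to $i$, and $y_i$ the probability that $i$ is open. Then $x_{ij}\le y_i$, and we use the objective (1).

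Run the procedure with $1/\theta=\ell\,2^{\lceil m/\ell\rceil}$ and suppose that all facilities are deleted. Cut the order of deletion into $\lceil m/\ell\rceil$ consecutive groups $B_t$ of at most $\ell$ facilities. Let $O_t$ be the event that $B_t$ contains an open facility. For $i\in B_t$, let $E_i$ be the event that $i$ is the first open facility of $B_t$.

On $E_i$, the user who caused the deletion of $i$ goes either to $i$ or to an earlier group. Therefore
$$\Pr(E_i)<\theta+\sum_{t'<t}\Pr(E_i\cap O_{t'}).$$
Summing over $i\in B_t$ gives $\Pr(O_t)<\ell\theta+\sum_{t'<t}\Pr(O_{t'})$. Hence $\sum_t\Pr(O_t)<\ell\,2^{\lceil m/\ell\rceil}\theta=1$. This is impossible, since every user goes to some group. □

The main result shows that no reformulation of moderate size does much better.

**Theorem 4.3** There is an absolute constant $\kappa$ with the following property. Let $m$ be sufficiently large and $m\le s\le2^{m^{1/\kappa}}$. Then there is an explicit $m\times m$ preference matrix such that, for every reformulation of size at most $s$, some choice of costs gives
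$$F^*_{IP}\ge1\qquad\text{and}\qquad F^*_Q<2^{-m/(\log s)^\kappa}.$$
Moreover, $f_i=0$ for all $i$, and $c_{ij}$ is the distance from $i$ to $j$ in a placement of all facilities and users at the points 0 and 1 of a line.

The proof occupies Sections 5–8. It gives $\kappa=1200$, which we have not tried to optimize. The costs have the same two-point form as in the example of [9, Theorem 4.1].

Let $\rho(m,s)$ be the infimum of the factors that can be guaranteed with size at most $s$ for every $m\times m$ preference matrix. Theorem 4.3, together with Theorem 4.2 for the largest $\ell$ such that $(2m+1)^{2\ell+2}\le s$, gives the following.

**Corollary 4.1** For large $m$ and $(2m+1)^4\le s\le2^{m^{1/\kappa}}$,
$$\frac m{(\log s)^\kappa}\le\log\rho(m,s)\le O\!\left(\frac{m\log m}{\log s}\right).$$

In particular, size $2^{m^{o(1)}}$ leaves a factor $2^{m^{1-o(1)}}$. Taking $s=m^{\lceil\log m\rceil}$ gives one sequence of preference matrices on which all reformulations of polynomial size lose a factor $2^{m/(\log m)^{O(1)}}$. By Theorem 3.1, so does $LB$.

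These losses do not come from computational hardness. Run the deletion procedure with the test "$c_{ij}>\tau$ or $f_i>\tau$" in place of $x_{ij}<\theta$. If a solution pays only costs of at most $\tau$, none of its facilities is ever deleted. So the least $\tau$ for which the procedure stops with $S\ne\emptyset$ satisfies $\tau\le F^*_{IP}\le2n\tau$, and it can be found in polynomial time.

## 5 A family of data instances

Let $r$ and $L$ be positive integers. All estimates below hold once $r$ exceeds an absolute constant. Put $K=r^2$, let $w=2^h$ be the least power of two with $w\ge12000K$, and put
$$H=(K+1)h,\qquad k=wH,\qquad q=k^{96}.$$

Consider a directed graph with layers $0,1,\dots,LH$, each a copy of $\{0,1\}^h$. The *successors* of a vertex $(\omega_1,\dots,\omega_h)$ are the vertices $(\omega_2,\dots,\omega_h,0)$ and $(\omega_2,\dots,\omega_h,1)$ of the next layer. Vertices of the last layer have no successors. The layers $1,\dots,LH$ form $L$ consecutive *blocks*, each with $H$ layers and $k$ vertices.

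We mark vertices by means of pointers and tables, as in Raz and McKenzie [16]. Each vertex $v$ outside layer 0 has a pointer $a_v\in[q]$ and a table $b_v:[q]\to\{0,1\}$. These form the vectors $a$ and $b$. In layer 0 we choose an *entry* $e$ and put $a_v=1$, with $b_e\equiv1$ and $b_v\equiv0$ for $v\ne e$.

A vertex is *marked* if $b_v(a_v)=1$. A *fault* is a marked vertex with no marked successor. Let $M(e,b,a)$ be the number of faults.

**Facilities.** A *pattern* is a pair $g=(v,\gamma)$, where $\gamma$ assigns a value in $[q]$ to $v$ and to each successor of $v$. Each pattern gives a main facility $g$ and a spare facility $g^*$. The main facilities of layer $\ell$ are placed at the point $\ell \bmod 2$. Two more facilities $o_0,o_1$ are placed at 0 and 1.

**Users.** Fix a common order of all facilities which begins with $o_1$. Each user ranks a list of his own first, and then the remaining facilities in the common order.

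1. One user, at the point 1, has an empty list.
2. For each vertex $v$ of layer 0, a user at the point 0 lists all main facilities of $v$.
3. For each pattern $g=(v,\gamma)$ and each successor $v'$ of $v$, a user is placed at the point $i$ which holds the main facilities of $v'$. He lists all $(v',\gamma')$ with $\gamma'_{v'}=\gamma_{v'}$, then $g$, then $o_i$.
4. For each pattern $g$, a user lists $g$ and then $g^*$.

The preferences do not depend on $(e,b)$. This pair determines only the remaining locations. Call $g=(v,\gamma)$ *faulty* if $b_v(\gamma_v)=1$ and $b_{v'}(\gamma_{v'})=0$ for every successor $v'$. The facility $g^*$ and its user of type 4 are placed together: opposite to $g$ if $g$ is faulty, and at the point of $g$ otherwise. Transportation costs are distances, and $f_i=0$.

There are at most $2Lkq^3$ patterns, so at most $10Lkq^3$ facilities and at most as many users. If $m\ge10Lkq^3$, we reach exactly $m$ of each by adding copies of the first user, and facilities at the point 0 which come last in the common order.

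**Lemma 5.1** For every $(e,b)$ we have $F^*_{IP}\ge1$. For every $a$ there is a set $S(a)$, independent of $(e,b)$, with $F_{IP}(S(a))=M(e,b,a)$.

**Proof.** Suppose that a nonempty set $S$ has cost zero. If no main facility of $e$ were open, the first user and the user of type 2 for $e$ would go to the same facility from different points. So a main facility of $e$ is open.

Among the open facilities $(v,\gamma)$ with $b_v(\gamma_v)=1$, take one in the latest layer. Its user of type 4 pays nothing, so it is not faulty. Hence $b_{v'}(\gamma_{v'})=1$ for some successor $v'$. The corresponding user of type 3 pays nothing, so some $(v',\gamma')$ with $\gamma'_{v'}=\gamma_{v'}$ is open. This contradicts the choice of $v$.

Let $S(a)$ consist of $o_0$, $o_1$, all spare facilities, and, for each $v$, the main facility whose pattern agrees with $a$. Only users of type 4 can pay, and exactly one of them pays for each fault. □

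The plan of the proof is as follows. If $F^*_Q\ge\varepsilon$ for all $(e,b)$, duality writes $M$ as $\varepsilon$ plus a nonnegative combination of a few fixed functions of $a$. We extend a marked path block by block, and measure the part of this sum which does not detect the fault at the end of the path. This part starts at $\Omega(\varepsilon)$ and grows eightfold in each block, but it cannot exceed 1.

## 6 Pseudo-Boolean polynomials on one block

In this section and the next, $V$ is the vertex set of one block, with layers $1,\dots,H$. The entry $e$ lies in the preceding layer, numbered 0. For a marking $z\in\{0,1\}^V$ put
$$M_e(z)=\prod_{e\to v'}(1-z_{v'})+\sum_{v\in V}z_v\prod_{v\to v',\ v'\in V}(1-z_{v'}),\tag{4}$$
where arrows denote successors. We write $\chi_T(z)=(-1)^{\sum_{v\in T}z_v}$. The symbols $\mathbf E_z$, $\mathbf E_a$, $\mathbf E_b$ denote uniform averages.

A *walk* is a string $\omega\in\{0,1\}^{H+h}$. In layer $\ell$ it visits $(\omega_{\ell+1},\dots,\omega_{\ell+h})$. For $U\subseteq V$, let $\alpha(U)$ be the probability that a uniform walk avoids $U$. Let $\alpha_e(U)$ be the same probability for a uniform walk starting at $e$. Thus $\alpha(U)$ is the average of $\alpha_e(U)$ over $e$, and $\alpha(U)\ge1-|U|/w$.

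Define a linear functional $X_e$ on multilinear polynomials of degree at most $K$ by
$$X_e\Big(\prod_{v\in U}(1-z_v)\Big)=\frac{\alpha_e(U)}{\alpha(U)},\qquad|U|\le K.\tag{5}$$

We compare it with the following distribution $\pi_e$. Choose a uniform *exit* $e'$ in layer $H$ and, independently, an integer $N\ge0$ with $\Pr(N=j)=600^j/601^{j+1}$. Take a uniform *main* walk from $e$ to $e'$ and $N$ uniform *extra* walks ending at $e'$, all independently. Mark the visited vertices of $V$. The exit is the only marked vertex in layer $H$, and it is the only fault.

The exit will serve as the entry of the next block. For a set $U'$ of vertices of that block put
$$\pi_e^{U'}(g)=\mathbf E_{\pi_e}\big[g(z)\,\alpha_{e'}(U')\big].$$

**Lemma 6.1** Let $g$ depend only on the variables in a set $W$ with $|W|\le K$, and let $|U'|\le K$.

(a) If $g\ge0$, then $-\frac1{100}\pi_e^{U'}(g)\le X_e(g)\le4\pi_e^{U'}(g)$.

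(b) If $v\in W$ lies in layer $H$, then $X_e(z_vg)=0$.

**Proof.** Divide the layers into $K+1$ intervals of length $h$. One interval contains no vertex of $W$. Let $W_1$ and $W_2$ be the parts of $W$ before and after it. The start of a walk and its visits to $W_1$ depend on an initial segment of its bits. Its visits to $W_2$ and its end depend on the remaining bits. Hence, for $U\subseteq W$, the factor $\alpha(U\cap W_2)$ cancels in (5), leaving $\alpha_e(U_1)/\alpha(U_1)$ with $U_1=U\cap W_1$.

Put $\theta=K/w\le1/12000$ and $\beta=1-\alpha(W_1)\le\theta$. Take independently a walk from $e$ and $j$ uniform walks conditioned on meeting $W_1$. Let $Z_j$ be the marking of the vertices of $W_1$ which they visit, and put $m_j=\mathbf E\,g(Z_j)$. If $\beta=0$, only $j=0$ is used below. We claim that
$$X_e(g)=\sum_{j\ge0}\frac{(-\beta)^j}{(1-\beta)^{j+1}}\,m_j.\tag{6}$$
By linearity it suffices to take $g=\prod_{v\in U}(1-z_v)$. Then $m_j=\alpha_e(U_1)\big((\alpha(U_1)-1+\beta)/\beta\big)^j$, and the geometric series sums to $\alpha_e(U_1)/\alpha(U_1)$. This proves (6). Statement (b) follows, since $Z_j$ marks nothing in layer $H$.

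Now let $g\ge0$. Let $\varphi=\varphi(e')$ be the probability that a walk ending at $e'$ meets $W_2$. It is the same for main and extra walks. The mean of $\varphi+1-\alpha_{e'}(U')$ is at most $2\theta$, so this quantity is at most $4\theta$ for at least half of the exits.

Fix such an exit. Summing over $N$, the probability that no walk meets $W_2$ and exactly $j$ extra walks meet $W_1$ equals
$$(600\beta)^j\left(\frac{1-\varphi}{601-600(1-\beta)(1-\varphi)}\right)^{j+1}\ge\frac34(450\beta)^j.$$
Here we used that the numerator is at least $0.99$ and the denominator is at most $1+3000\theta\le5/4$. Given this event, the marking of $W$ is distributed as $Z_j$. Since $\frac12\cdot0.99\cdot\frac34>\frac13$, we obtain
$$\pi_e^{U'}(g)\ge\frac13\sum_{j\ge0}(450\beta)^jm_j.$$

For $j\ge1$ we have $\beta^j(1-\beta)^{-j-1}\le(3\beta/2)^j\le(450\beta)^j/300$. So the terms of (6) with $j\ge1$ have total absolute value at most $\pi_e^{U'}(g)/100$. The term with $j=0$ lies between 0 and $3.01\,\pi_e^{U'}(g)$. □

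A *conjunction on $U$*, where $|U|\le r$, is the indicator $C(z)$ that the variables in $U$ take prescribed values. We call it *null* (for $e$) if $X_e(C\chi_T)=0$ whenever $|T|\le K/2$.

**Lemma 6.2** Let $C$ be a conjunction on $U$, and let $|U'|\le r$.

(a) $X_e(C)\ge C(0)\,\alpha_e(U)-\frac1{100}\pi_e^{U'}(C)$. If $C$ is null, then $C(0)\,\alpha_e(U)=0$.

(b) If $C$ is not null, then $\pi_e^{U'}(C)\ge k^{-2K}$.

(c) Every term of (4) is a null conjunction.

**Proof.** (a) If $C(0)=1$, then $X_e(C)\ge\alpha_e(U)$ by (5), and both claims follow. If $C(0)=0$, use Lemma 6.1(a).

(b) If $\pi_e^{U'}(C)=0$, then Lemma 6.1(a) gives $X_e(C(1\pm\chi_T))=0$ for $|T|\le K/2$, and $C$ is null. So some outcome of $\pi_e$ satisfies $C$ and has $\alpha_{e'}(U')>0$. By dropping unnecessary extra walks we may assume $N\le r$.

The visits of a walk to at most $r$ given vertices depend on at most $rh$ bits. Hence $\alpha_{e'}(U')\ge w^{-r}$. Likewise, given $e'$ and $N$, each of the at most $r+1$ walks repeats its visits to $U$ with probability at least $w^{-r}$. The exit has probability $w^{-1}$, and the value of $N$ has probability at least $w^{-r-1}$. Altogether $\pi_e^{U'}(C)\ge w^{-(r^2+3r+2)}\ge k^{-2K}$.

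(c) The terms for layer $H$ are null by Lemma 6.1(b). The other terms vanish on every outcome of $\pi_e$, so they are null by (b). □

Finally, put $p_e=\sum_{|T|\le K}X_e(\chi_T)\chi_T$. Lemma 6.1(a), applied to $(1\pm\chi_T)/2$, gives $|X_e(\chi_T)|\le4$. Therefore
$$\mathbf E_z[p_eg]=X_e(g)\quad\text{if }\deg g\le K,\qquad\max_z|p_e(z)|\le4(k+1)^K\le k^{2K}.\tag{7}$$

## 7 Selection of rows and columns

We now consider matrices whose rows are the pointer vectors $a\in[q]^V$ of one block and whose columns are the table vectors $b$. Write $b(a)=(b_v(a_v))_{v\in V}$. The *density* of a set of rows is its cardinality divided by $q^k$.

A nonnegative function is *flat* if its nonzero values differ by a factor of at most 2. A flat function $\psi$ on $[q]^V$ is a *piece with label $U\subseteq V$* if:

(i) $|U|\le r$, and $a_U$ is constant on the support of $\psi$;

(ii) $\sum_{a:\,a_T=\gamma}\psi(a)\le q^{-|T|/2}\sum_a\psi(a)$ for all nonempty $T\subseteq V\setminus U$ and all $\gamma\in[q]^T$;

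(iii) the support has density at least $q^{-2r}$.

Decompositions of this kind come from [6], and the removal of exceptional rows and columns is used in [4]. We need a version for many functions at once, with no remainder.

**Lemma 7.1** For any $P$ flat functions on $[q]^V$ there is a set $A$ of density at least $1-Pq^{-r/3}$ such that each function, multiplied by $\mathbf 1_A$, is a sum of at most $q^r$ pieces with disjoint supports.

**Proof.** Start with $A=[q]^V$. For each function $u$ we maintain a rooted tree. Each node has a label $U$ and a cell on which $a_U$ is constant, and the cells partition the support of $u\mathbf 1_A$. Initially there is only a root, with empty label. Apply the following operations to nonempty cells as long as possible.

- If a cell has $|U|>r$ or density below $q^{-2r}$, remove its points from $A$, and hence from all cells of all trees.
- If $u$ restricted to a cell violates (ii) for some $(T,\gamma)$, move the points with $a_T=\gamma$ to a new child with label $U\cup T$.

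A cell only shrinks after its creation. Scale the nonzero values of $u$ into $[1,2]$, so that a nonempty cell has $u$-weight between 1 and $2q^k$. Each child with $|T|=j$ takes at least the fraction $q^{-j/2}$ of the current weight. So a node has at most $1+q^{j/2}\ln(2q^k)\le k^2q^{j/2}$ such children, whatever removals the other trees cause.

Summing over the compositions of $j$, we see that a tree has at most $(2k^2)^jq^{j/2}\le q^{2j/3}$ nodes with $|U|=j$. Each node causes at most one removal, so the process ends. The nonempty cells then give at most $\sum_{j\le r}q^{2j/3}\le q^r$ pieces. A cell with $|U|=j$ has density at most $q^{-j}$. Hence the removals caused by one tree have total density at most
$$\sum_{j>r}q^{-j/3}+q^r q^{-2r}\le q^{-r/3}.\qquad\square$$

Let $\psi$ be a piece with label $U$, and fix a column $b$. On the support of $\psi$, the marking $b(a)$ takes fixed values on $U$. Let $C_\psi$ be the conjunction prescribing these values. Put
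$$\mu_\psi=2^{|U|}\,\mathbf E_a\psi,\qquad\psi^b(z)=2^k\,\mathbf E_a\big[\psi(a)\mathbf 1_{b(a)=z}\big].$$
Expanding the indicator in the variables outside $U$ gives
$$\psi^b=\mu_\psi C_\psi\Big(1+\sum_{\emptyset\ne T\subseteq V\setminus U}\eta_T\chi_T\Big),\qquad\eta_T=\frac{\mathbf E_a[\psi(a)\chi_T(b(a))]}{\mathbf E_a\psi}.\tag{8}$$

**Lemma 7.2** For each piece, all but a fraction $k^{-k}$ of the columns satisfy
$$\sum_T|\eta_T|\le\frac12,\qquad\sum_{|T|>K/2}|\eta_T|\le k^{-5K}.\tag{9}$$

**Proof.** We use the hypercontractive inequality [13, Theorem 9.21]: a polynomial $\eta$ of degree at most $j$ in independent uniform signs satisfies $\|\eta\|_t\le(t-1)^{j/2}\|\eta\|_2$ for $t\ge2$.

Let $j=|T|$. The function $\eta_T$ is a polynomial of degree $j$ in the signs $(-1)^{b_v(i)}$. Its coefficients are nonnegative, sum to 1, and are at most $q^{-j/2}$ by (ii). So $\|\eta_T\|_2\le q^{-j/4}=k^{-24j}$ and $\|\eta_T\|_k\le k^{-23j}$. By Markov's inequality, $|\eta_T|>k^{-12j}$ has probability at most $k^{-11kj}$.

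There are at most $k^j$ sets of size $j$. So, with probability at least $1-k^{-k}$, we have $|\eta_T|\le k^{-12|T|}$ for all $T$. This implies (9). □

The next lemma makes the errors relative. Its bound involves only the norm of a sum, however large the summands are. The proof combines the rank argument of Razborov [17] and Pitassi and Robere [15] with the orthogonality used in Sherstov's pattern matrix method [19].

**Lemma 7.3** Fix an entry $e$ and a linear space $\mathcal V$ of functions on $[q]^V$ with $\dim\mathcal V\le k^K$. All but a fraction $k^{-K}$ of the columns $b$ have the following property. Every function of the form
$$F(a)=\sum_{C\text{ null}}C(b(a))\,F_C(a),\qquad F_C\in\mathcal V,\tag{10}$$
satisfies
$$\mathbf E_a\big[p_e(b(a))F(a)\big]\le k^{-4K}\big(\mathbf E_aF^2\big)^{1/2}.\tag{11}$$

**Proof.** Let $\delta$ be the fraction of columns without this property. For each of them choose a violating function $F_b$ with $\mathbf E_aF_b^2=1$, together with a representation (10) by functions $F_{C,b}$. For the other columns let all these functions be zero. Consider the matrix
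$$Y(a,b)=\chi_V(b(a))\,p_e(b(a))\,F_b(a).$$

We first bound its rank. If $C$ is null, then by (7) the Fourier coefficients of $p_eC$ vanish on all sets of size at most $K/2$. So $\chi_Vp_eC$ is a combination of characters $\chi_T$ with $|V\setminus T|>K/2$. The matrix $\chi_T(b(a))$ has at most $q^{|T|}$ distinct rows. The matrix $F_{C,b}(a)$ has rank at most $k^K$, and there are at most $(2k+1)^r\le k^K$ conjunctions. Since rank is submultiplicative under entrywise products,
$$\operatorname{rank}Y\le k^{2K}\sum_{j>K/2}k^jq^{k-j}\le k^{-40K}q^k.$$

The $q^k$ functions $b\mapsto\chi_V(b(a))$ are distinct characters, so they are orthonormal. By Bessel's inequality, the squared norms of their projections onto the row space of $Y$ sum to at most $\operatorname{rank}Y$. The Cauchy–Schwarz inequality and (7) now give
$$k^{-4K}\delta\le\mathbf E_{a,b}\big[\chi_V(b(a))Y(a,b)\big]\le\Big(\frac{\operatorname{rank}Y}{q^k}\Big)^{1/2}\big(\mathbf E_{a,b}Y^2\big)^{1/2}\le k^{-18K}\sqrt\delta.$$
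Hence $\delta\le k^{-28K}$. □

## 8 The chain of blocks

We return to the whole graph and write $a=(a^1,\dots,a^L)$ and $b=(b^1,\dots,b^L)$ according to the blocks.

**Theorem 8.1** Let $L,P\le2^r$ and $\varepsilon>0$, and let $u_1\equiv1,u_2,\dots,u_P$ be flat functions of $a$. Suppose that for every $(e,b)$ there are numbers $\lambda_\nu=\lambda_\nu(e,b)\ge0$ with $\lambda_1\ge\varepsilon$ and
$$M(e,b,a)=\sum_{\nu=1}^P\lambda_\nu u_\nu(a)\qquad\text{for all }a.\tag{12}$$
Then $\varepsilon\le4\cdot8^{-L}$.

**Proof.** *Step 1: a backward construction.* For $t=L+1,L,\dots,1$ we define a set $G_t$ of pairs $(a,b)$ and labels $U_{t,\nu}$, each a set of at most $r$ vertices of block $t$. Membership in $G_t$ and the labels will depend only on $a$ and $b^t,\dots,b^L$. In particular, they will not depend on the entry. Let $G_{L+1}$ contain all pairs, and put $U_{L+1,\nu}=\emptyset$.

Suppose that stage $t+1$ is defined. Fix the pointers outside block $t$ and the tables $b^{t+1},\dots,b^L$. Then
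$$u_\nu\,\mathbf 1_{G_{t+1}}\,\mathbf 1_{U_{t+1,\nu}=U'},\qquad\nu\le P,\quad|U'|\le r,\tag{13}$$
are flat functions of $a^t$ alone. There are at most $2^r(k+1)^r\le k^{2r}$ of them. Lemma 7.1 gives a set $A$ of density at least $1-k^{-30r}$ and at most $k^{98r}\le k^K$ pieces in total. Let $\mathcal V$ be the span of these pieces.

Call $b^t$ *regular* if (9) holds for every piece and the property of Lemma 7.3 holds for all $w$ entries of block $t$. The fraction of irregular columns is at most $k^{K-k}+wk^{-K}\le k^{2-K}$.

Let $G_t$ consist of the pairs in $G_{t+1}$ for which $a^t\in A$ and $b^t$ is regular. Let $U_{t,\nu}$ be the label of the piece of $u_\nu$ whose support contains $a^t$, or the empty set if there is no such piece.

*Step 2: a potential.* Given an entry $e_0$ and $0\le t\le L$, define a distribution $\mathbf P_t$ as follows. For $i=1,\dots,t$, draw the marking of block $i$ from $\pi_{e_{i-1}}$ and call its exit $e_i$. Leave the later blocks unmarked. Then choose $(a,b)$ uniformly among the pairs which produce this marking. With $\lambda_\nu=\lambda_\nu(e_0,b)$, put
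$$\Phi_t=\mathbf E_{\mathbf P_t}\Big[\mathbf 1_{G_{t+1}}\sum_\nu\lambda_\nu u_\nu(a)\,\alpha_{e_t}(U_{t+1,\nu})\Big].$$
Under $\mathbf P_L$ there is exactly one fault, so $\Phi_L=1$ by (12).

The distribution of $(a,b)$ under $\mathbf P_0$ does not depend on $e_0$, and its blocks are independent. The vector $a^t$ is uniform. The vector $b^t$ has density $\prod_v(2|b_v^{-1}(0)|/q)$ with respect to the uniform distribution, and the mean square of this density is $(1+1/q)^k\le2$. Conditioning on the other blocks and using the Cauchy–Schwarz inequality, we get
$$\mathbf P_0(G_{t+1}\setminus G_t)\le k^{-30r}+\sqrt{2k^{2-K}}\le2^{-r-1}.$$
So $\mathbf P_0(G_1)\ge1/2$. For every pair $(a,b)$, the average of $\alpha_{e_0}(U_{1,1})$ over $e_0$ is at least $1-r/w\ge1/2$. Keeping only the term $\nu=1$, we can therefore fix $e_0$ with $\Phi_0\ge\varepsilon/4$.

It remains to prove that $\Phi_{t-1}\le\Phi_t/8$ for $1\le t\le L$.

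*Step 3: reduction to one column.* The data outside block $t$ have the same distribution under $\mathbf P_{t-1}$ and $\mathbf P_t$. Condition on these data. This fixes $e=e_{t-1}$, the set $A$ and the pieces of stage $t$. From now on we write $a,b$ for $a^t,b^t$.

Before block $t$ there is no fault except possibly $e$, and after block $t$ nothing is marked. So the number of faults is $M_e(b(a))$ for all $a$ and $b$.

Let $\psi$ be a piece of the function (13) with indices $(\nu,U')$. Write $U_\psi$ for its label, and put $\lambda_\psi=\lambda_\nu$ and $\pi_\psi=\pi_e^{U'}$. The number $\lambda_\psi$ depends on $b$ but not on $a$. Multiplying (12) by the indicator of $A\cap G_{t+1}$ gives the exact identity
$$M_e(b(a))\,\mathbf 1_{A\cap G_{t+1}}(a)=\sum_\psi\lambda_\psi\psi(a).\tag{14}$$

For uniform $a$ and $b$, each event $b(a)=z$ has probability $2^{-k}$. So the conditional value of $\Phi_{t-1}$ equals
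$$\mathbf E_b\Big[\mathbf 1_{b\text{ regular}}\sum_\psi\lambda_\psi\psi^b(0)\,\alpha_e(U_\psi)\Big],$$
while the conditional value of $\Phi_t$ is at least $\mathbf E_b\big[\sum_\psi\lambda_\psi\pi_\psi(\psi^b)\big]$. Hence it suffices to show, for each regular $b$, that
$$\sum_\psi\lambda_\psi\psi^b(0)\,\alpha_e(U_\psi)\le\frac18\sum_\psi\lambda_\psi\pi_\psi(\psi^b).\tag{15}$$

*Step 4: proof of (15).* Let $\sum'$ denote summation over the pieces whose conjunction $C_\psi$ is not null, and put $F=\sum'\lambda_\psi\psi$.

Every piece satisfies $\psi(a)=C_\psi(b(a))\psi(a)$. The indicator in (14) is the sum of the pieces of $u_1$, so it belongs to $\mathcal V$. By (14) and Lemma 6.2(c), the function $F$ therefore has the form (10). Flatness and (iii) give $\max\psi\le2q^{2r}\mathbf E_a\psi\le k^K\mu_\psi$. Thus (11) yields
$$\sum\nolimits'\lambda_\psi\,\mathbf E_z[p_e\psi^b]=\mathbf E_a\big[p_e(b(a))F(a)\big]\le k^{-3K}\sum\nolimits'\lambda_\psi\mu_\psi.\tag{16}$$

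We now bound each term on the left from below. By (8),
$$\frac{\psi^b}{\mu_\psi}=\frac12C_\psi+C_\psi\Big(\frac12+\sum_{1\le|T|\le K/2}\eta_T\chi_T\Big)+C_\psi\sum_{|T|>K/2}\eta_T\chi_T.$$
Lemma 6.2(a) applies to the first summand. By (9), the second summand is at most $C_\psi$, and it is a nonnegative combination of $C_\psi$ and the functions $C_\psi(1\pm\chi_T)$. Each of these is nonnegative and depends on at most $K$ variables, so Lemma 6.1(a) applies to it. The third summand has absolute value at most $k^{-5K}$. Using (7), we obtain
$$\frac{\mathbf E_z[p_e\psi^b]}{\mu_\psi}\ge\frac12C_\psi(0)\,\alpha_e(U_\psi)-\frac3{200}\pi_\psi(C_\psi)-k^{-3K}.$$

If $C_\psi$ is not null, Lemma 6.2(b) gives $2k^{-3K}\le\pi_\psi(C_\psi)/200$. Substitution into (16) shows that
$$\sum\nolimits'\lambda_\psi\mu_\psi C_\psi(0)\,\alpha_e(U_\psi)\le\frac1{25}\sum\nolimits'\lambda_\psi\mu_\psi\,\pi_\psi(C_\psi).$$
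By Lemma 6.2(a), the pieces with null conjunctions contribute zero on the left. So both sums may be extended to all pieces. Finally, (8) and (9) give $\frac12\mu_\psi C_\psi\le\psi^b\le\frac32\mu_\psi C_\psi$. This proves (15) with the constant $3/25<1/8$.

Consequently $\varepsilon/4\le\Phi_0\le8^{-L}\Phi_L=8^{-L}$. □

**Proof of Theorem 4.3.** Put
$$\kappa=1200,\qquad r=\lceil3\log s\rceil,\qquad L=\lfloor m/(10kq^3)\rfloor.$$
Since $k=O(r^4\log r)$ and $s\ge m$, we have $10kq^3=10k^{289}\le(\log s)^{1157}$ for large $m$. As $(\log s)^\kappa\le m$, it follows that
$$\max\{2,\ m/(\log s)^\kappa\}\le L\le2^r.$$

Take the preference matrix of Section 5 and a reformulation of size at most $s$. By Lemma 5.1, all instances $(e,b)$ have $F^*_{IP}\ge1$. Suppose that all of them have $F^*_Q\ge2^{-L}$.

Let $\sigma_i(a)\ge0$ be the slack of the $i$-th inequality of $Q$ at the point $\xi(S(a))$. These functions do not depend on $(e,b)$. By the affine form of Farkas' lemma [20], an affine function which is nonnegative on a nonempty polyhedron equals, on that polyhedron, a nonnegative constant plus a nonnegative combination of the slacks. Together with Lemma 5.1 this gives
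$$M(e,b,a)=\zeta_0+\sum_i\zeta_i\sigma_i(a),\qquad\zeta_0\ge2^{-L},\quad\zeta_i\ge0,$$
where the multipliers depend only on $(e,b)$.

Discard the slacks which vanish for all $a$, and scale the others so that $\max_a\sigma_i(a)=1$. Since $M\le m$, we have $\zeta_i\le m$. Put $\tau=2^{-L}/(2sm)$ and replace each $\sigma_i$ by $\sigma_i+\tau$. The identity remains valid with a constant term of at least $2^{-L-1}$.

Each new function takes values in $[\tau,2]$. Splitting its values into dyadic intervals writes it as a sum of at most $L+3+\log(sm)$ flat functions. Together with the constant function, we obtain (12) with $P\le s^3\le2^r$ and $\varepsilon=2^{-L-1}$. Theorem 8.1 gives $2^{-L-1}\le4\cdot8^{-L}$, which is false for $L\ge2$.

Hence some instance has $F^*_Q<2^{-L}\le2^{-m/(\log s)^\kappa}$. □

The theorem is asymptotic and says nothing about instances of practical size. It does not cover constraints chosen with knowledge of the costs, or exponential families of cuts which have no small extended formulation. It remains open to find the correct power of $\log s$ in Corollary 4.1, and to decide whether semidefinite programs of polynomial size also lose a factor $2^{m^{1-o(1)}}$.

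## References

[1] Braun G., Fiorini S., Pokutta S., Steurer D.: Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research* 40 (2015), 756–772.

[2] Braun G., Pokutta S., Zink D.: Affine reductions for LPs and SDPs. *Mathematical Programming* 173 (2019), 281–312.

[3] Cánovas L., García S., Labbé M., Marín A.: A strengthened formulation for the simple plant location problem with order. *Operations Research Letters* 35 (2007), 141–150.

[4] Garg A., Göös M., Kamath P., Sokolov D.: Monotone circuit lower bounds from resolution. *Proceedings of STOC*, 2018.

[5] Göös M., Hollender A., Jain S., Maystre G., Pires W., Robere R., Tao R.: Separations in proof complexity and TFNP. arXiv:2205.02168, 2022.

[6] Göös M., Pitassi T., Watson T.: Query-to-communication lifting for BPP. *Proceedings of FOCS*, 2017.

[7] Guruswami V., Zhou Y.: Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. *Theory of Computing* 8 (2012), 239–267.

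[8] Hanjoul P., Peeters D.: A facility location problem with clients' preference orderings. *Regional Science and Urban Economics* 17 (1987), 451–473.

[9] Hansen P., Kochetov Yu., Mladenović N.: Lower bounds for the uncapacitated facility location problem with user preferences. *Les Cahiers du GERAD* G-2004-24, 2004.

[10] Hrubeš P.: On ε-sensitive monotone computations. *Computational Complexity* 29 (2020).

[11] Kothari P. K., Lin A. D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[12] Kothari P. K., Meka R., Raghavendra P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. arXiv:1610.02704, 2016.

[13] O'Donnell R.: *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[14] Pelleriti N., Pokutta S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

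[15] Pitassi T., Robere R.: Lifting Nullstellensatz to monotone span programs over any field. *Proceedings of STOC*, 2018.

[16] Raz R., McKenzie P.: Separation of the monotone NC hierarchy. *Combinatorica* 19 (1999), 403–435.

[17] Razborov A. A.: Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica* 10 (1990), 81–93.

[18] Sherali H. D., Adams W. P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3 (1990), 411–430.

[19] Sherstov A. A.: The pattern matrix method. *SIAM Journal on Computing* 40 (2011), 1969–2000.

[20] Schrijver A.: *Theory of Linear and Integer Programming*, Wiley, 1986.

[21] Vasil'ev I., Klimentova K., Kochetov Yu.: New lower bounds for the facility location problem with clients' preferences. *Computational Mathematics and Mathematical Physics* 49 (2009), 1010–1020.

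[22] Yannakakis M.: Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43 (1991), 441–466.
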